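\documentclass[twocolumn]{revtex4-1}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Counting the dichotomies of structured data with one extra point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cover's theorem counts the labelings of a set of points that a linear
classifier can realize. Rotondo, Cosentino Lagomarsino and Gherardi
extended the count to randomly oriented multiplets of $k$ points that
must share a label, and obtained a recursion and a capacity formula by
a mean-field argument. Exact answers can be extracted from the
kinematic and Gauss--Bonnet formulas of conic integral geometry. Here
we give a short proof that needs neither. We add one Gaussian point to
the data and compute in two ways the probability that it can be
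separated from them. This gives the recursion, its solution at finite
size, and the capacity, for every $k$ and arbitrary overlaps. For
$k\leq2$ the results are those originally proposed. For every $k\geq3$
the proposed capacity formula is false in general, and we prove the
formula that replaces it. For triplets, the capacity is $2\pi$ divided
by the sum of the sides and the angles of the spherical triangle.
\end{abstract}

\maketitle

\section{Introduction}

A basic measure of the power of a learning machine is the number of
ways in which it can label a data set. For a linear classifier and
points in general position, Cover found this number by an argument of a
few lines \cite{Cover} (see also Ref.~\cite{Wendel}). In invariant
recognition, however, an object is a whole set of inputs, all of which
must receive the same label. The capacity for such sets was computed
with replicas for pairs of points \cite{Lopez} and for general
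manifolds \cite{Chung}. Rotondo, Cosentino Lagomarsino and Gherardi
\cite{RCG} sought a theory as elementary as Cover's for multiplets of
$k$ points. They proposed a linear recursion for the average number of
dichotomies, and deduced a closed formula for the capacity. Their
derivation is heuristic, and was later described as a mean-field theory
\cite{Pastore}.

A rigorous route exists in integral geometry. A labeling is realizable
when certain randomly rotated cones intersect, and the probability of
this event is given by the iterated conic kinematic formula together
with the Gauss--Bonnet relation \cite[App.~C]{McCoyTropp}. An
approximate version \cite{ALMT} has been applied to neural manifolds
\cite{Slatton}. The simplest proof of these formulas known to us is due
to Amelunxen and Lotz \cite{AL}, and was elaborated by Schneider
\cite{Schneider}. We borrow its central idea, which is to average over
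the rotations that preserve the span of a face.

Here we show that one such average, combined with Cover's own argument,
solves the whole problem. We find that (i) each multiplet uses up a
random number $D$ of dimensions, whose law gives the coefficients of the
recursion; (ii) the capacity is $1/\langle D\rangle$; and (iii) the
explicit coefficients of Ref.~\cite{RCG} are right for $k\leq2$, but not
in general for $k\geq3$. Because of (iii), the capacity formula of
Ref.~\cite{RCG} cannot be proved as printed. We give counterexamples,
and prove the corrected statement in the full generality of the original
one. The proof consists of Sec.~\ref{sec:points} and
Sec.~\ref{sec:polytopes}.

\section{Admissible dichotomies and capacity}
\label{sec:setting}

Fix a multiplet $A=\{\xi^1,\ldots,\xi^k\}$ of unit vectors in
$\mathbb{R}^n$, with overlaps $\rho_{\mu\nu}=\xi^\mu\cdot\xi^\nu$. The
vectors may be linearly dependent. Throughout, points are regarded as
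indexed, so repetitions are allowed. The data are $p\geq1$ copies
$A_i=U_iA$, where the $U_i$ are independent and uniform (Haar) in
$O(n)$.

An admissible dichotomy gives a sign $\sigma_i$ to each $A_i$. It is
realizable if some $w\in\mathbb{R}^n$ has $\sigma_i\,w\cdot\xi>0$ for
all $i$ and all $\xi\in A_i$. Let $C_{n,p}$ be the average number of
realizable admissible dichotomies. We assume that $A$ lies in an open
half-space bounded by a hyperplane through the origin, since otherwise
$C_{n,p}=0$. As $-U_i$ has the same law as $U_i$, the fraction
$c_{n,p}=C_{n,p}/2^p$ is the probability that
\begin{equation}
W=\{w: w\cdot\xi>0 \text{ for all } \xi\in A_1\cup\cdots\cup A_p\}
\end{equation}
is not empty.

As in Cover's method, we also need classifiers subject to linear
constraints. Let $h_1,\ldots,h_n$ be uniform unit vectors, independent
of each other and of the data. For $0\leq m\leq n$ put
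\begin{equation}
W_m=W\cap h_1^\perp\cap\cdots\cap h_m^\perp,\qquad
q_m=\Prob(W_m\neq\emptyset).
\end{equation}
Then $q_0=c_{n,p}$, and $q_n=0$ because $0\notin W$. We will see that
$q_m$ depends on $n$ and $m$ only through $n-m$. We may therefore set
$C_{n-m,p}=2^pq_m$, which defines the count also in dimensions too small
to contain $A$. We put $C_{n,p}=0$ for $n\leq0$.

The capacity $\alpha_\mathrm{c}$ is the threshold such that, as
$n\to\infty$ with $p/n\to\alpha$ and fixed overlaps, $c_{n,p}\to1$ for
$\alpha<\alpha_\mathrm{c}$ and $c_{n,p}\to0$ for
$\alpha>\alpha_\mathrm{c}$. Since $c_{n,p}$ is nonincreasing in $p$, it
is also the limit of the ratio $p/n$ at which $c_{n,p}$ crosses $1/2$.

The claims of Ref.~\cite{RCG} are that
\begin{equation}\label{eq:recursion}
C_{n,p+1}=\sum_{l=0}^k\theta_k(l)\,C_{n-l,p},
\end{equation}
with coefficients depending only on the overlaps, and that
\begin{equation}\label{eq:moments}
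\alpha_\mathrm{c}=\frac{\sum_l\theta_k(l)}{\sum_l l\,\theta_k(l)}.
\end{equation}
In terms of $\Theta(z)=\sum_l\theta_k(l)z^l$, the coefficients proposed
there are
\begin{equation}\label{eq:mf}
\Theta^{\mathrm{mf}}(z)=(1+z)\prod_{l=2}^k
\left[\tilde\Psi_l+(1-\tilde\Psi_l)z\right],
\end{equation}
and they turn Eq.~(\ref{eq:moments}) into
\begin{equation}\label{eq:mfcapacity}
\alpha_\mathrm{c}^{\mathrm{mf}}
=\Big(k-\frac12-\sum_{l=2}^k\tilde\Psi_l\Big)^{-1}.
\end{equation}
Here $\Psi_l$ is the probability that a uniform hyperplane through the
origin leaves $l$ given points of $A$ on the same side, and
$\tilde\Psi_l$ is the ratio $\Psi_l/\Psi_{l-1}$, averaged over the
orderings of the points. We will prove Eqs.~(\ref{eq:recursion}) and
(\ref{eq:moments}) for all $k$, with the exact coefficients in place of
Eq.~(\ref{eq:mf}).

\section{Single points ($k=1$)}
\label{sec:points}

We begin with Cover's argument for the addition of a single point. It
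uses only the convexity of $W$, so it applies whatever the size of the
multiplets already present.

Let the extra point $g$ be a standard Gaussian vector, independent of
everything else, and let $m<n$. The set $W_m$ is convex, and it is open
in the subspace $\{h_1,\ldots,h_m\}^\perp$. Almost surely $g$ is not
orthogonal to this subspace. Hence
\begin{equation*}
I=\{w\cdot g: w\in W_m\}
\end{equation*}
is an open interval, possibly empty. Such an interval contains numbers
of both signs exactly when it contains $0$, so
\begin{equation*}
\mathbf{1}_{I\cap(0,\infty)\neq\emptyset}
+\mathbf{1}_{I\cap(-\infty,0)\neq\emptyset}
=\mathbf{1}_{I\neq\emptyset}+\mathbf{1}_{0\in I}.
\end{equation*}
The two terms on the left have the same average, by the symmetry
$g\to-g$. The last term has average $q_{m+1}$, because $g^\perp$ is
distributed as $h_{m+1}^\perp$. Therefore
\begin{equation}\label{eq:cover}
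q_m+q_{m+1}=2\,\Prob\left(w\cdot g<0\text{ for some }w\in W_m\right).
\end{equation}

For $k=1$ the probability on the right is $q_m$ for $p+1$ points, and
Eq.~(\ref{eq:cover}) is Cover's recursion. A similar identity relates
the mean solid angle of a projected cone to two consecutive Grassmann
angles \cite[Cor.~3.7]{GKZ}. For general $k$ we will not iterate
Eq.~(\ref{eq:cover}) in $p$. We will compute its right-hand side
directly.

\section{Segments ($k=2$)}
\label{sec:segments}

Doublets show what the coefficients should mean. Two points at an angle
$a=\arccos\rho_{12}\in(0,\pi)$ generate a planar wedge, and
$\Psi_2=1-a/\pi$. Consider the point of the wedge nearest to $g$, and
let $D=0$, $1$ or $2$ according as it is the apex, lies on an edge, or
lies inside. The outcome depends on the direction of the component of
$g$ in the plane. The three cases occupy a sector of angle $\pi-a$, two
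sectors of angle $\pi/2$, and the wedge itself. Their probabilities are
\begin{equation}\label{eq:doublet}
\frac{\Psi_2}{2},\qquad \frac12,\qquad \frac{1-\Psi_2}{2},
\end{equation}
which are one half of the coefficients in Eq.~(\ref{eq:mf}) for $k=2$.
For a single point the wedge is a ray, and $D=0,1$ with probability
$1/2$ each, again in agreement with Eq.~(\ref{eq:mf}).

In Ref.~\cite{RCG} the numbers (\ref{eq:doublet}) serve as the step
probabilities of an auxiliary random walk. We now see that the step is a
geometric quantity, which makes sense for any multiplet.

\section{Polytopes (arbitrary $k$)}
\label{sec:polytopes}

\paragraph{Contacts.}
For a finite set $B\subset\mathbb{R}^n$, let $\cone B$ be the set of its
nonnegative linear combinations, with $\cone\emptyset=\{0\}$. Write
$g=x+y$, where $x$ is the point of $\cone B$ nearest to $g$. This
decomposition is characterized by the standard conditions \cite{Moreau}
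\begin{equation}\label{eq:moreau}
x\in\cone B,\quad x\cdot y=0,\quad y\cdot\xi\leq0\ \ (\xi\in B).
\end{equation}
(They follow by varying $x$ along $\xi$ and along $\pm x$. Conversely,
they give $|g-x'|^2\geq|y|^2+|x-x'|^2$ for all $x'\in\cone B$.)

Call $\{\xi\in B: y\cdot\xi=0\}$ the \emph{contact set} of $g$ on $B$. A
given $S\subseteq B$ is the contact set if and only if $g=x+y$ with
\begin{equation}\label{eq:contact}
x\in\cone S,\quad y\perp S,\quad y\cdot\xi<0\ \ (\xi\in B\setminus S).
\end{equation}
Indeed, Eq.~(\ref{eq:contact}) implies Eq.~(\ref{eq:moreau}). In the
other direction, $x\cdot y=0$ forces the points that are not contacts to
have zero coefficient in $x$. Note that $x$ and $y$ in
Eq.~(\ref{eq:contact}) are the orthogonal projections of $g$ on $\spn S$
and on its complement, and that only their directions matter.

For Gaussian $g$, let $v_B(S)$ be the probability that the contact set
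is $S$, and let $D_B$ be the dimension of the span of the contact set.
The component of $g$ orthogonal to $B$ has no effect on the contacts, so
the law of $D_B$ depends on the overlaps alone, and not on $n$. We write
$D=D_A$. (The numbers $\Prob(D=l)$ are known as the intrinsic volumes of
$\cone A$, but we need none of their theory.)

\paragraph{Many sets at once.}
Take finite sets $B_1,\ldots,B_s$, apply independent uniform
$U_i\in O(n)$ to them, and decompose $g=x+y$ with respect to the union
of the $U_iB_i$. We show that
\begin{equation}\label{eq:key}
\Prob(y\neq0)=\Prob\left(D_{B_1}+\cdots+D_{B_s}<n\right),
\end{equation}
where the $D_{B_i}$ on the right are \emph{independent}.

Fix subsets $S_i\subseteq B_i$ whose spans have dimensions $d_i$. Let
$F$ be the event that the contact set is $\bigcup_iU_iS_i$. The
subspaces $L_i=U_i\spn S_i$ are distributed as the spans of independent
Gaussian vectors, so almost surely their sum has dimension
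$\min(n,\sum_i d_i)$. If $\sum_id_i\geq n$, then $F$ forces $y=0$.

If $\sum_id_i<n$, the sum is direct, and there is a unique decomposition
\begin{equation*}
g=x_1+\cdots+x_s+y',\qquad x_i\in L_i,\quad y'\perp L_1,\ldots,L_s.
\end{equation*}
Almost surely $y'\neq0$, and $x_i\neq0$ whenever $d_i>0$. By
Eq.~(\ref{eq:contact}), $F$ occurs exactly when, for every $i$, we have
$x_i\in\cone U_iS_i$ and $y'\cdot\xi<0$ on $U_i(B_i\setminus S_i)$. In
that case $y=y'\neq0$. By Eq.~(\ref{eq:contact}) again, the $i$th
condition says that
\begin{equation}\label{eq:local}
U_i^{-1}(x_i+y')\text{ has contact set $S_i$ on $B_i$.}
\end{equation}

Now replace each $U_i$ by $U_iV_i$, where the $V_i$ are independent and
uniform among the orthogonal maps preserving $\spn S_i$. The law of the
data is unchanged, and so are $L_i$, $x_i$ and $y'$. Condition on $g$
and on the $U_i$. The vector in Eq.~(\ref{eq:local}) is now multiplied
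by $V_i^{-1}$, so its components in $\spn S_i$ and in the complement
have independent uniform directions, just as those of a Gaussian vector
do. The $s$ conditions are therefore independent, with probabilities
$v_{B_i}(S_i)$, and
\begin{equation*}
\Prob(F)=\prod_{i=1}^s v_{B_i}(S_i).
\end{equation*}
Summing over all choices with $\sum_id_i<n$ proves Eq.~(\ref{eq:key}).
We have also seen that, almost surely, when $y\neq0$ the spans of the
contacts in the different sets form a direct sum.

\paragraph{Separating the extra point.}
Apply Eq.~(\ref{eq:key}) to the $p$ multiplets together with the $m$
pairs $\{h_j,-h_j\}$, $j\leq m$. By Eq.~(\ref{eq:moreau}) both points of
such a pair are always contacts, so each pair contributes exactly one
dimension. Thus
\begin{equation}\label{eq:T}
\Prob(y\neq0)=\Prob(T_p+m<n),
\end{equation}
where $T_p=D_1+\cdots+D_p$ is a sum of independent copies of $D$.

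Up to a null set, $y\neq0$ is the event in Eq.~(\ref{eq:cover}). If
$y=0$, then $g$ is a nonnegative combination of the data and of the
$\pm h_j$, so $w\cdot g\geq0$ for all $w\in W_m$. If $y\neq0$, the
vector $-y$ is orthogonal to the $h_j$, and has $-y\cdot g=-|y|^2<0$.
Its product with each data point is positive, except at the contacts,
where it is zero. Each multiplet lies in an open half-space, so some
linear form is positive on its contacts. Because the spans form a direct
sum, a single vector $u$ reproduces all these forms on the respective
contacts and is orthogonal to the $h_j$. For small $\epsilon>0$, the
vector $w=-y+\epsilon u$ is then in $W_m$ and has $w\cdot g<0$.

\paragraph{Count and capacity.}
Equations (\ref{eq:cover}) and (\ref{eq:T}) give
\begin{equation}\label{eq:two}
q_m+q_{m+1}=2\,\Prob(T_p<n-m),\qquad 0\leq m<n.
\end{equation}
The unique solution with $q_n=0$ is
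\begin{equation*}
q_m=2\,\Prob\left(n-m-T_p\in\{1,3,5,\ldots\}\right),
\end{equation*}
which depends only on $n-m$, as announced. Conditioning on the last step
of $T_{p+1}$ gives Eq.~(\ref{eq:recursion}), with
$\theta_k(l)=2\,\Prob(D=l)$. Since $q_1\leq q_0$, Eq.~(\ref{eq:two})
also gives $c_{n-1,p}\leq\Prob(T_p<n)\leq c_{n,p}$ for all $n\geq1$.
Hence
\begin{equation}\label{eq:median}
\Prob(T_p<n)\leq c_{n,p}\leq\Prob(T_p\leq n).
\end{equation}
By the law of large numbers, both bounds tend to $1$ if
$\alpha\langle D\rangle<1$, and to $0$ if $\alpha\langle D\rangle>1$.
This completes the proof of the following result.

\medskip
\noindent\textbf{Theorem.}
\emph{For every $k$, every multiplet contained in an open half-space,
and all $n,p\geq1$,}
\begin{equation}\label{eq:count}
C_{n,p}=2^{p+1}\,\Prob\left(n-T_p\text{ is positive and odd}\right).
\end{equation}
\emph{The recursion (\ref{eq:recursion}) holds with
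$\theta_k(l)=2\,\Prob(D=l)$, and these coefficients depend only on the
overlaps. The capacity is given by Eq.~(\ref{eq:moments}), that is,}
\begin{equation}\label{eq:capacity}
\alpha_\mathrm{c}=1/\langle D\rangle.
\end{equation}

An equivalent form of Eq.~(\ref{eq:count}) is
\begin{equation}\label{eq:gf}
\sum_{n\geq1}C_{n,p}\,z^n=\frac{2z}{1-z^2}\,\Theta(z)^p.
\end{equation}
For $k=1$ we have $\Theta=1+z$, and recover Cover's formula
$C_{n,p}=2\sum_{i<n}\binom{p-1}{i}$. For $k=2$,
Eq.~(\ref{eq:doublet}) shows that $\Theta=\Theta^{\mathrm{mf}}$, and at
$p=1$ the series (\ref{eq:gf}) is $2\Psi_2z+2z^2+2z^3+\cdots$. These are
the coefficients and the boundary values of Ref.~\cite{RCG}. The
finite-size count for doublets given there is therefore exact, and so is
the capacity $2/(3-2\Psi_2)$, first found in Ref.~\cite{Lopez}.

The Appendix gives the coefficients for general $k$. For a spherical
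triangle of perimeter $\ell$ and area $\Omega$ the outcome is
\begin{equation}\label{eq:triplet}
\alpha_\mathrm{c}=\frac{2\pi}{\pi+\ell+\Omega}.
\end{equation}
By Girard's formula, the denominator is the sum of the three sides and
the three angles.

\section{Discussion}

Equation (\ref{eq:count}) can also be deduced from known integral
geometry, and our contribution is its direct proof. The route of
Refs.~\cite{AL,Schneider,McCoyTropp} describes the faces and normal
cones of a transversal intersection. It then proves one integral formula
for intersections and one for sums, combines them for two cones, and
iterates. The result is turned into a probability by the Gauss--Bonnet
relation, which rests on the identities of Sommerville and Euler.
Degenerate intersections must be excluded separately. Of all this we
keep only the averaging argument for sums
\cite[Thm.~4.2]{Schneider}, which we apply once, to all the multiplets
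together. The remaining work is done by the one-dimensional identity
behind Eq.~(\ref{eq:cover}). The Gauss--Bonnet relation for $\cone A$ is
now a consequence: since $c_{k+1,1}=1$, Eq.~(\ref{eq:count}) shows that
$D$ is even with probability $1/2$.

The same language explains Eq.~(\ref{eq:mfcapacity}). The product
(\ref{eq:mf}) replaces $D$ by a sum of independent Bernoulli variables
with means $1/2,1-\tilde\Psi_2,\ldots,1-\tilde\Psi_k$. Let $T'_p$ be the
corresponding walk. Start the mean-field recursion from any fractions
$c'_{n,1}\in[0,1]$ that equal $0$ for $n\leq0$ and $1$ for $n>k$. Then
$c'_{n,p}=\langle c'_{n-T'_{p-1},1}\rangle$, and the law of large
numbers puts the threshold at $\alpha_\mathrm{c}^{\mathrm{mf}}$. So
Eq.~(\ref{eq:mfcapacity}) is the true threshold of that recursion. Three
examples show that it is not the capacity of the classifier.

(i) For an orthogonal doublet, Eq.~(\ref{eq:mfcapacity}) gives $1$. Add
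the normalized midpoint of the two vectors as a third point. This does
not change which dichotomies are realizable. Yet the three pairs now
have $\Psi_2=1/2,3/4,3/4$, and $\Psi_3=1/2$. Symmetrization gives
$\tilde\Psi_2=2/3$ and $\tilde\Psi_3=7/9$, so
Eq.~(\ref{eq:mfcapacity}) gives $18/19$. This inconsistency does not
rely on our theorem.

(ii) For an equilateral triplet with overlaps $1/2$ there is nothing to
symmetrize. Here $\Psi_2=2/3$ and $\Psi_3=1/2$ (see the Appendix), so
$\alpha_\mathrm{c}^{\mathrm{mf}}=12/13\approx0.9231$. The sides are
$\pi/3$ and the angles are $\arccos(1/3)$, so Eq.~(\ref{eq:triplet})
gives $\alpha_\mathrm{c}\approx0.9193$. A gap of $0.4\%$ is easy to miss
in simulations.

(iii) For any $k\geq3$, let $u_1,\ldots,u_k$ be the unit vertices of a
regular simplex centered at the origin, and let $e$ be a unit vector
orthogonal to them. Take $\xi^\mu\propto u_\mu+\epsilon e$. As
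$\epsilon\downarrow0$, the cones increase and fill an open half-space of
$\mathbb{R}^k$. By Eq.~(\ref{eq:statdim}) and monotone convergence,
$\langle D\rangle\to k-1/2$. Hence $\alpha_\mathrm{c}\to2/(2k-1)$, the
value found for linear manifolds in Ref.~\cite{Chung}. On the other hand
$1/\alpha_\mathrm{c}^{\mathrm{mf}}\leq k-1/2-\Psi_2$, and $\Psi_2$ stays
bounded away from zero because the overlaps tend to $-1/(k-1)>-1$. Thus
Eq.~(\ref{eq:mfcapacity}) fails for all small $\epsilon$. For $k=3$ it
tends to $6/13\approx0.46154$ instead of $2/5$. These two numbers were
contrasted in Ref.~\cite{RCG}, and their difference is an error of the
mean-field approximation.

Two extensions need no further argument. First,
Eq.~(\ref{eq:median}) and the central limit theorem show that the
crossover of $c_{n,p}$ has a Gaussian profile, centered at
$n=p\langle D\rangle$, of width $\sqrt{p\operatorname{Var}D}$. Second,
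the proof never uses that the multiplets are congruent, so
Eq.~(\ref{eq:count}) holds for polytopes of different shapes, each
contributing its own $D_i$.

\appendix*

\section{Computation of $\theta_k(l)$}

\paragraph{Triplets.}
Let the three points be linearly independent. We have $D=3$ when the
component of $g$ in their span falls in the cone, which has probability
$\Omega/4\pi$. By Eq.~(\ref{eq:contact}), a pair at angle $a$ is the
contact set with probability $(a/2\pi)(1/2)$, so
$\Prob(D=2)=\ell/4\pi$. Since $D$ is even with probability $1/2$,
\begin{equation}
\Theta(z)=\Big(1-\frac{\ell}{2\pi}\Big)
+\Big(1-\frac{\Omega}{2\pi}\Big)z
+\frac{\ell}{2\pi}z^2+\frac{\Omega}{2\pi}z^3.
\end{equation}
Hence $\langle D\rangle=(\pi+\ell+\Omega)/2\pi$, which is
Eq.~(\ref{eq:triplet}). Moreover, $D=0$ means that $g\cdot\xi^\mu<0$ for
all $\mu$, so $\Psi_3=\theta_3(0)=1-\ell/2\pi$.

\paragraph{Simplices.}
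Let the $k$ points be linearly independent, and let $\bar S$ be the
complement of $S$ in $A$. Write the projection of $g$ on $\spn S$ as
$\sum_{\mu\in S}\lambda_\mu\xi^\mu$. The $\lambda_\mu$ are centered
Gaussians with covariance $\rho_{SS}^{-1}$. The products of the
remaining component of $g$ with the points of $\bar S$ are centered
Gaussians independent of the $\lambda_\mu$, with covariance
\begin{equation*}
M_S=\rho_{\bar S\bar S}-\rho_{\bar SS}\,\rho_{SS}^{-1}\,\rho_{S\bar S}.
\end{equation*}
Let $\mathcal{O}(M)$ be the probability that a centered Gaussian vector
of covariance $M$ has all its coordinates positive, with
$\mathcal{O}=1$ for the empty matrix. Then Eq.~(\ref{eq:contact}) gives
\begin{equation}
\theta_k(l)=2\sum_{|S|=l}\mathcal{O}(\rho_{SS}^{-1})\,\mathcal{O}(M_S).
\end{equation}
This expression is familiar from one-sided statistical tests
\cite{Kudo}. For a $j\times j$ matrix with $j\geq1$, $\mathcal{O}(M)$ is
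$\Psi_j/2$ evaluated at the overlaps
$M_{\mu\nu}/\sqrt{M_{\mu\mu}M_{\nu\nu}}$. The exact capacity is thus a
closed expression in the same functions $\Psi_j$ that appear in
Ref.~\cite{RCG}.

\paragraph{The mean for any polytope.}
The event (\ref{eq:contact}) constrains only the directions of the two
components of $g$. Conditionally on it, $|x|^2$ is therefore a $\chi^2$
variable with $\dim\spn S$ degrees of freedom. Averaging over $S$ gives
\begin{equation}\label{eq:statdim}
\langle D\rangle=\langle|x|^2\rangle,
\end{equation}
where $x$ is the point of $\cone A$ nearest to $g$. This is the
statistical dimension of Ref.~\cite{ALMT}. In this form,
Eq.~(\ref{eq:capacity}) agrees with the replica prediction of
Ref.~\cite{Chung} at zero margin.

\end{document}
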